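\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the SpectraLDS Distillation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Fortgang, Druchyna and Hazan convert $k$ spectral filters of length $L$ into a linear dynamical system with $h$ states, and bound the error by $c\,\lambda_{\max}h\,e^{-k/\log L}$. Their argument quotes the approximation theorem of spectral filtering, which was derived from Zolotarev's theory of rational approximation. We give a complete proof, including the approximation theorem, that uses only the factor theorem, elementary calculus and linear algebra. In the Frobenius norm it gives $c=31$, replaces $h$ by $\sqrt h$, and holds with probability one.
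\end{abstract}

\section{Introduction}

Many sequence models are built from linear dynamical systems (LDS),
\begin{equation}\label{eq:lds}
x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t .
\end{equation}
Such a recurrence is cheap to run, but fitting $A$ is a non-convex problem. Spectral filtering \cite{HSZ} makes the problem convex by replacing the recurrence with convolutions against the top eigenvectors of a fixed Hankel matrix. The SpectraLDS algorithm of Shah, Fortgang, Druchyna and Hazan \cite{SFDH} turns these convolutions back into a recurrence, and their main theorem bounds the resulting error.

The difficulty of that theorem lies in one quoted estimate: every geometric impulse response is within $O(e^{-k/\log L})$ of the span of the top $k$ filters. Its original derivation passes through displacement equations, Zolotarev numbers and elliptic functions. We show that none of these is needed.

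\subsection{Our Contribution}

The inner product of a filter with a geometric response is a polynomial in the decay rate. Replacing a factor $z-c$ of a polynomial by $1-cz$ does not change the norm of its coefficients. It follows that a polynomial with $k$ suitably placed roots is uniformly small on $[0,1]$, and the theorem comes from this fact.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main theorem of \cite{SFDH}, with an explicit absolute constant and a better dependence on $h$. Its entire proof is Appendix~\ref{app:main}.
\item Two supplements use the same lemma and play no part in that proof. Proposition~\ref{prop:bounded} treats the stronger norm that arises from bounded inputs. Corollary~\ref{cor:explicit} gives explicit decay rates and an error bound without $\lambda_{\max}$.
\end{itemize}

\section{Related Work}

The proof in \cite{SFDH} takes its approximation estimate from \cite[Lemma 11.3]{HS} and multiplies by a pseudoinverse. We keep this last step. The estimate originates with Hazan, Singh and Zhang \cite[Lemma 4.1]{HSZ}. They bound the squared error by $(6\sum_{j>k}\sigma_j)^{1/2}=O(c_0^{-k/\log L}\sqrt{\log L})$, where the $\sigma_j$ are the Hankel eigenvalues and $c_0>3.4$. Our Lemma~\ref{lem:mean} is a version of their passage from mean error to maximum error. The later work \cite{GSFH} applies the distillation theorem without reproving it.

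For the decay of the $\sigma_j$, the paper \cite{HSZ} relies on Beckermann and Townsend \cite{BT}, who treat all positive semidefinite Hankel matrices by means of Zolotarev numbers. Kapralov, Musco and Sheth \cite{KMS} give another route to low-rank approximation of these matrices. They sort the decay rates into buckets, sparsify each bucket using Taylor expansions and Chebyshev nodes, and then control the interaction between buckets. Their theorem leaves the constant in the exponent unspecified. Both results are more general than we need, and Lemma~\ref{lem:roots} takes their place.

The two devices in that lemma are classical. Reflecting roots amounts to dividing by a Blaschke product, a standard way to bound widths of classes of analytic functions \cite{FM}. The same products govern pole selection in system identification \cite{LLMC}. Geometrically spaced nodes, and the estimate of their product through $(1-u)/(1+u)\le e^{-2u}$, come from Newman's approximation of $|x|$ \cite{Newman}. Geometric spacing for linear recurrences is also studied in \cite{Cao}. Our contribution is to combine these devices with a dilation that puts the problem on exactly the interval $[1/L,1]$. This yields the stated rate with no prefactor depending on $L$.

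\section{Problem Background}

Throughout, $L\ge2$ and $1\le k\le L$, and logarithms are natural.

\subsection{Linear Dynamical Systems}

For $\alpha\in[0,1]$, let
\[
\mu_L(\alpha)=(1-\alpha)\,(1,\alpha,\dots,\alpha^{L-1})^\top\in\reals^L ,
\]
and let $\mu_L(\alpha_{1:h})$ be the $h\times L$ matrix with rows $\mu_L(\alpha_i)^\top$. If $A=\operatorname{diag}(\alpha_i)$ and $B=(1-\alpha_i)_i$ in \eqref{eq:lds}, the first $L$ terms of the impulse response are the columns of $C\mu_L(\alpha_{1:h})$. To distill a bank of filters is to approximate it by a matrix of this form.

\subsection{Spectral Filters}

The Hankel matrix of spectral filtering is\footnote{These are the entries given in \cite{HSZ,SFDH}. The integral printed beside them in \cite{SFDH} omits the factor $1-\alpha$ from the response.}
\[
Z=\int_0^1\mu_L(\alpha)\mu_L(\alpha)^\top d\alpha,\qquad Z_{ij}=\frac{2}{(i+j)^3-(i+j)} .
\]
Let $\sigma_1\ge\dots\ge\sigma_L$ be its eigenvalues and $\phi_1,\dots,\phi_L$ corresponding orthonormal eigenvectors. The matrix $\Phi=\Phi_{1:k}$ has rows $\phi_1^\top,\dots,\phi_k^\top$. To each $w\in\reals^L$ we attach a polynomial:
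\begin{equation}\label{eq:F}
F_w(\alpha)=\langle w,\mu_L(\alpha)\rangle=(1-\alpha)\sum_{t=1}^{L}w_t\alpha^{t-1},
\qquad\text{so that}\qquad w^\top Zw=\int_0^1F_w^2 .
\end{equation}
If $w\ne0$, then $F_w$ is a nonzero polynomial. In particular, every $\sigma_j$ is positive.

\section{Algorithm and Main Result}

\subsection{From Spectral Filters to an LDS}

Algorithm~\ref{alg} combines Algorithms 1 and 2 of \cite{SFDH}, which leave two distributions unspecified. We take the regression inputs to be isotropic, $\mathbb E[uu^\top]=I$; other inputs are covered by a remark after the proof. The decay rates may follow any distribution without atoms.

\begin{algorithm}[h]
\caption{SpectraLDS distillation \cite{SFDH}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the filters $\Phi\in\reals^{k\times L}$ and a state dimension $h\ge k$.
\STATE Draw $\alpha_1,\dots,\alpha_h\in[0,1]$ independently from a distribution without atoms.
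\STATE For each $i$, let $m_i\in\reals^k$ minimize $\mathbb E_u\,|m^\top\Phi u-\mu_L(\alpha_i)^\top u|^2$ over $m$.
\STATE Form $M\in\reals^{h\times k}$ with rows $m_i^\top$.
\RETURN the Moore--Penrose pseudoinverse $\widetilde M=M^+$.
\end{algorithmic}
\end{algorithm}

Write $\lambda_{\max}$ for the largest singular value of $\widetilde M$.

\begin{theorem}\label{thm:main}
For every $h\ge k$, with probability one, the matrix $M$ has rank $k$ and
\[
\bigl\|\Phi-\widetilde M\mu_L(\alpha_{1:h})\bigr\|_F\;\le\;31\,\lambda_{\max}\sqrt h\;e^{-k/\log L}.
\]
\end{theorem}

The error matrix has rank at most $h$. Hence the bound $c\,\lambda_{\max}h\,e^{-k/\log L}$ of \cite[Theorem 1]{SFDH} holds with $c=31$ in the spectral, Frobenius and nuclear norms.

\subsection{Bounded Inputs}

The statement in \cite{SFDH} does not name its norm. Its proof mentions inputs with $\|u\|_\infty\le1$, and \cite{GSFH} uses it to bound the $\ell_1$ error of each filter. For uniform sampling this reading also holds with an absolute constant.

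\begin{proposition}\label{prop:bounded}
Let the $\alpha_i$ be uniform on $[0,1]$, and let $h\ge k$ and $0<\delta\le1$. With probability at least $1-\delta$,
\[
\max_{\|u\|_\infty\le1}\bigl\|\bigl(\Phi-\widetilde M\mu_L(\alpha_{1:h})\bigr)u\bigr\|_2\;\le\;55\,\lambda_{\max}\sqrt{h/\delta}\;e^{-k/\log L}.
\]
\end{proposition}

The left side is at least the $\ell_1$ norm of each row of the error. Taking $\delta=1/h$ gives the form stated in \cite{SFDH}. We do not claim this version for arbitrary sampling distributions. The proof is in Appendix~\ref{app:bounded}.

\subsection{Distillation without $\lambda_{\max}$}

The factor $\lambda_{\max}$ limits what these bounds say. We show in Appendix~\ref{app:explicit} that, whenever $M$ has rank $k$,
\begin{equation}\label{eq:lower}
31\,\lambda_{\max}\sqrt h\;e^{-k/\log L}\;\ge\;e^{-1/\log L}.
\end{equation}
So neither Theorem~\ref{thm:main} nor its original form shows by itself that the error tends to zero. The points used in our proof do give such a guarantee. For $1\le n<L$, they are
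\begin{equation}\label{eq:nodes}
\beta_j=\frac{L+1}{L-1}\cdot\frac{1-L^{-j/n}}{1+L^{-j/n}}\;\in[0,1),\qquad j=0,\dots,n-1 .
\end{equation}

\begin{corollary}\label{cor:explicit}
Let $k\le h<L$, take $n=h$ in \eqref{eq:nodes}, and put $W=\mu_L(\beta_{0:h-1})$. The least-squares readout $C=\Phi W^+$ satisfies
\[
\|\Phi-CW\|_{\mathrm{op}}\le\sigma_k^{-1/2}\,e^{6-2h/\log L}.
\]
\end{corollary}

\section{Conclusion and Discussion}

The distillation theorem follows from one elementary estimate on polynomials with prescribed roots. That estimate bounds the Hankel eigenvalues, and its roots can also serve as the decay rates of the distilled system. As in \cite{SFDH}, the analysis assumes exact arithmetic. We have not optimized the constants or bounded the size of the readout coefficients.

\begin{thebibliography}{99}
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38 (2017). arXiv:1609.09494.
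\bibitem{Cao} Y.~Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.
\bibitem{FM} S.~D.~Fisher and C.~A.~Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.} 47 (1980), 789--801.
\bibitem{GSFH} L.~Galanti, D.~Shah, S.~Fortgang and E.~Hazan. Spectral distillation: from nonlinear dynamics to linear state-space models. arXiv:2608.05416, 2026.
\bibitem{HS} E.~Hazan and K.~Singh. \emph{Introduction to Online Control}. arXiv:2211.09619. Lemma number as cited in \cite{SFDH}.
\bibitem{HSZ} E.~Hazan, K.~Singh and C.~Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017. arXiv:1711.00946.
\bibitem{KMS} M.~Kapralov, C.~Musco and K.~Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.
\bibitem{LLMC} J.~Li, Y.~Lu, Y.~Mo and J.~Chen. Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096, 2025.
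\bibitem{Newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{SFDH} D.~Shah, S.~Fortgang, S.~Druchyna and E.~Hazan. SpectraLDS: provable distillation for linear dynamical systems. \emph{NeurIPS}, 2025. arXiv:2505.17868.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation}

\begin{tabular}{ll}
$\|w\|$ & Euclidean norm of a vector\\
$\|f\|,\ \langle f,g\rangle$ & norm and inner product of the coefficient vectors of real polynomials\\
$\rho(\alpha)$ & the residual $(I-\Phi^\top\Phi)\mu_L(\alpha)$\\
$\psi(x)$ & the function $(1-x)/(1+x)$, a decreasing bijection of $[0,1]$\\
$\eps_n$ & the number $e^{6-2n/\log L}$
\end{tabular}

\subsection{Analysis of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:roots}
Let $1\le n<L$ and $\|w\|=1$. If $F_w$ vanishes at the $n$ points \eqref{eq:nodes}, then $|F_w|\le\eps_n$ on $[0,1]$.
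\end{lemma}

\begin{proof}
Put $q=L^{-1/n}$, $r=\psi(1/L)$ and $c_j=\psi(q^j)$, so that $\beta_j=c_j/r$. The polynomial $f(z)=\sum_tw_t(z/r)^{t-1}$ vanishes at the distinct points $c_j$, and
\[
\|f\|\le r^{1-L}=\Bigl(1+\frac2{L-1}\Bigr)^{L-1}\le e^2 .
\]
Write $f=g\prod_j(z-c_j)$ and set $f^*=g\prod_j(1-c_jz)$. For any real polynomial $p$ and real $c$,
\[
\|(z-c)p\|^2=(1+c^2)\|p\|^2-2c\langle zp,p\rangle=\|(1-cz)p\|^2 .
\]
Exchanging one factor at a time gives $\|f^*\|=\|f\|\le e^2$.

Fix $\alpha\in[0,1]$ and let $z=r\alpha$. Every coefficient of $f^*$ is at most $e^2$ in absolute value, so $(1-\alpha)|f^*(z)|\le e^2(1-\alpha)/(1-z)\le e^2$. Since $0\le z\le r$, we have $z=\psi(x)$ for some $x\in[1/L,1]$. Therefore
\[
|F_w(\alpha)|=(1-\alpha)|f(z)|\le e^2\prod_{j}\frac{|z-c_j|}{1-c_jz}=e^2\prod_{j}\frac{|x-q^j|}{x+q^j}
=e^2\prod_j\psi(s_j)\le e^{2-2\sum_js_j},
\]
where $s_j=\min(x/q^j,\,q^j/x)$, and we used $\psi(s)\le e^{-2s}$ on $[0,1]$.

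Choose $\ell\in\{1,\dots,n\}$ with $q^\ell\le x\le q^{\ell-1}$. Then $s_j\ge q^{\ell-j}$ for $j<\ell$, and $s_j\ge q^j$ for $j\ge\ell$. These exponents include each of $1,\dots,n-1$, so
\[
\sum_{j=0}^{n-1}s_j\;\ge\;\frac{1-q^n}{1-q}-1\;\ge\;\frac{n-n/L}{\log L}-1\;\ge\;\frac n{\log L}-2 .
\]
The last two steps use $1-q\le(\log L)/n$ and $n/L\le1-1/L\le\log L$. The two displays together give $|F_w(\alpha)|\le\eps_n$.
\end{proof}

\begin{lemma}[after \cite{HSZ}]\label{lem:mean}
If $\|w\|=1$, then $F_w^4\le4\sqrt2\;w^\top Zw$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $0\le\alpha<1$. The entries of $\mu_L'(\alpha)$ are $a_t-b_t$ for $0\le t<L$, where $a_t=(1-\alpha)t\alpha^{t-1}$ (with $a_0=0$) and $b_t=\alpha^t$. Both sequences lie in $[0,1]$, because $t\alpha^{t-1}\le1+\dots+\alpha^{t-1}$, and each has sum at most $1/(1-\alpha)$. Thus $\|\mu_L'(\alpha)\|^2\le\sum_t(a_t+b_t)\le2/(1-\alpha)$, while $\|\mu_L(\alpha)\|^2\le1-\alpha$. By Cauchy--Schwarz, $|F_wF_w'|\le\sqrt2$. Since $F_w(1)=0$,
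\[
F_w(\alpha)^4=-4\int_\alpha^1F_w^3F_w'\le4\sqrt2\int_0^1F_w^2=4\sqrt2\;w^\top Zw .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that
\begin{equation}\label{eq:residual}
\|\rho(\alpha)\|\le31\,e^{-k/\log L}\qquad\text{for all }\alpha\in[0,1].
\end{equation}
We may assume $\rho(\alpha)\ne0$, so $k<L$. The span of $\phi_1,\dots,\phi_{k+1}$ contains a unit vector $v$ satisfying the $k$ linear conditions $F_v(\beta_j)=0$, where $n=k$ in \eqref{eq:nodes}. By \eqref{eq:F} and Lemma~\ref{lem:roots}, $\sigma_{k+1}\le v^\top Zv\le\eps_k^2$. The unit vector $w=\rho(\alpha)/\|\rho(\alpha)\|$ is orthogonal to $\phi_1,\dots,\phi_k$, so Lemma~\ref{lem:mean} gives
\[
\|\rho(\alpha)\|^4=F_w(\alpha)^4\le4\sqrt2\,\sigma_{k+1}\le4\sqrt2\,e^{12-4k/\log L}.
\]
As $(4\sqrt2)^{1/4}e^3<31$, this proves \eqref{eq:residual}.

The objective in Algorithm~\ref{alg} equals $\|\Phi^\top m-\mu_L(\alpha_i)\|^2$, so $m_i=\Phi\mu_L(\alpha_i)$. Fix $i\le k$, condition on $\alpha_1,\dots,\alpha_{i-1}$, and choose a nonzero $y\in\reals^k$ orthogonal to $m_1,\dots,m_{i-1}$. Then $\langle y,m_i\rangle=F_{\Phi^\top y}(\alpha_i)$ is almost surely nonzero, because a nonzero polynomial has finitely many roots. So almost surely $m_1,\dots,m_k$ are linearly independent, and $\widetilde MM=I_k$.\footnote{In \cite{SFDH} the rank of $M=\mu_L(\alpha_{1:h})\Phi^\top$ is inferred from the ranks of its two factors, which does not suffice for rectangular matrices.} On this event,
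\begin{equation}\label{eq:error}
\Phi-\widetilde M\mu_L(\alpha_{1:h})=\widetilde M\bigl(M\Phi-\mu_L(\alpha_{1:h})\bigr)=-\widetilde MR ,
\end{equation}
where $R$ has rows $\rho(\alpha_i)^\top$. By \eqref{eq:residual}, $\|\widetilde MR\|_F\le\lambda_{\max}\|R\|_F\le31\,\lambda_{\max}\sqrt h\,e^{-k/\log L}$.
\end{proof}

\paragraph{Other input distributions.} Suppose $\Sigma=\mathbb E[uu^\top]$ is positive definite with condition number $\kappa$. Comparing the minimizer $m_i$ with $\Phi\mu_L(\alpha_i)$ shows that its residual has norm at most $\sqrt\kappa\,\|\rho(\alpha_i)\|$. Also $m_i=G\mu_L(\alpha_i)$, where $G=(\Phi\Sigma\Phi^\top)^{-1}\Phi\Sigma$ has rank $k$, so the rank argument applies with $G^\top y$ in place of $\Phi^\top y$. The theorem then holds with constant $31\sqrt\kappa$.

\subsection{Analysis of Proposition \ref{prop:bounded}}\label{app:bounded}

\begin{proof}
If $k=L$, then $R=0$ in \eqref{eq:error}, so assume $k<L$. For $1\le t\le L$, define $d_t\ge0$ by
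\[
d_t^2=\int_0^1\rho(\alpha)_t^2\,d\alpha=\sum_{j>k}\sigma_j\phi_j(t)^2\le Z_{tt}\le\frac1{3t^3}.
\]
Take $n=k$ in \eqref{eq:nodes}, and let $\Pi$ be the orthogonal projection onto $\{w:F_w(\beta_j)=0\text{ for all }j\}$. Lemma~\ref{lem:roots} says that $\|\Pi\mu_L(\alpha)\|\le\eps_k$ for all $\alpha\in[0,1]$. The numbers $\|\Pi\phi_j\|^2$ lie in $[0,1]$ and sum to $\operatorname{rank}\Pi\ge L-k$. Hence
\[
\sum_td_t^2=\sum_{j>k}\sigma_j\le\sum_{j=1}^L\sigma_j\|\Pi\phi_j\|^2=\int_0^1\|\Pi\mu_L(\alpha)\|^2d\alpha\le\eps_k^2 .
\]
Let $N=\lceil1/\eps_k\rceil$. Minkowski's inequality, followed by Cauchy--Schwarz on the terms $t<N$, gives
\[
\bigl(\mathbb E\|\rho(\alpha_i)\|_1^2\bigr)^{1/2}\le\sum_td_t\le\sqrt{N-1}\,\eps_k+\frac1{\sqrt3}\sum_{t\ge N}t^{-3/2}
\le(1+\sqrt3)\sqrt{\eps_k}\le55\,e^{-k/\log L},
\]
where we used $\sum_{t\ge N}t^{-3/2}\le3N^{-1/2}$. By Markov's inequality, with probability at least $1-\delta$,
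\[
\max_{\|u\|_\infty\le1}\|Ru\|^2\le\sum_{i=1}^h\|\rho(\alpha_i)\|_1^2\le\frac h\delta\bigl(55\,e^{-k/\log L}\bigr)^2 .
\]
Now apply \eqref{eq:error}.
\end{proof}

\subsection{Analysis of Inequality \eqref{eq:lower} and Corollary \ref{cor:explicit}}\label{app:explicit}

\begin{proof}[Proof of \eqref{eq:lower}]
The last column of $M$ has entries $\langle\phi_k,\mu_L(\alpha_i)\rangle$. Each is at most $31e^{-(k-1)/\log L}$ in absolute value. This follows from \eqref{eq:residual} with $k-1$ filters, or from $\|\mu_L\|\le1$ if $k=1$. Since $\widetilde M$ maps this column to a unit vector, $1\le31\,\lambda_{\max}\sqrt h\,e^{-(k-1)/\log L}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
We have $\Phi-CW=\Phi(I-W^+W)$, and $I-W^+W$ is the orthogonal projection onto $\ker W$. For a unit vector $w\in\ker W$, Lemma~\ref{lem:roots} gives $\sigma_k\|\Phi w\|^2\le w^\top Zw\le\eps_h^2$.
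\end{proof}

\end{document}
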